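# More VNF Instances Can Mean More Delay and More Loss: A Braess Paradox for Auto Scaling with Slow Setups and a Finite Buffer

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Dynamic Auto Scaling Algorithm (DASA) of Ren, Phung-Duc and Chen, $n_0$ legacy servers are always on, up to $k$ virtual instances are started on demand, and the system holds at most $K$ jobs. The method proposed for choosing $k$ presumes that more instances buy less delay. We show that this can fail, and measure by how much. For every $n_0\ge1$ and $1\le k<k'$, we construct a sequence of parameters along which replacing $k$ by $k'$ makes all three metrics worse. In the limit, the operation cost rises, the blocking probability rises from $0$ to an explicit $\beta>0$, and the mean wait is multiplied by $2/(1-\beta)$. Among all sequences in which the blocking probability of the smaller system vanishes, $\beta$ is the worst possible value. So is $2/(1-\beta)$, if the ratio of setup rate to service rate also vanishes. As a consequence of the construction, a local minimum of the DASA cost function can be arbitrarily worse than the global minimum. With slow setups and a suitable buffer, the paradox also occurs at every sufficiently large load $R$ with $n_0\le R-\sqrt R$.

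## 1 Introduction

Mobile operators supplement legacy equipment with Virtualized Network Function (VNF) instances, which are paid for only while powered on. An instance needs a setup time before it can serve, and this time is typically much longer than a service time. Ren, Phung-Duc and Chen [1] modeled such a system as a finite-buffer queue and gave a fast recursion for its stationary distribution. They used it to select the number $k$ of instances by trading operation cost against delay.

In this paper, we ask how far that selection method can be turned into a guarantee. The weakest guarantee one would want is that a larger $k$ never hurts performance. Even this is false.

The reason is that an instance is switched off only when the queue is empty. A system with barely enough servers drains its backlog slowly, so it seldom empties and seldom pays for a setup. An extra instance drains the backlog quickly and thereby triggers the shutdown of instances that are still needed. The buffer then refills, and the larger system spends almost all of its time nearly full, waiting for a setup.

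Section 2 recalls DASA and Section 3 reviews related work. Section 4 lists the challenges and our contributions. Section 5 contains the analysis, Section 6 gives numerical instances, and Section 7 concludes.

## 2 Background

### 2.1 The scaling rule

There are $n_0\ge1$ legacy servers and at most $k$ instances, so $N=n_0+k$ servers in total. Jobs arrive as a Poisson process of rate $\lambda$ and are lost if $K\ge N$ jobs are present. Service and setup times are exponential with rates $\mu$ and $\alpha$. Each waiting job has one instance in setup, as far as instances are available, and surplus setups are cancelled. An instance with no job to serve is switched off immediately.

### 2.2 The choice of $k$

Let $W_q$ be the mean wait of an accepted job, $S$ the mean number of powered instances, and $P_b$ the blocking probability. The objective in [1] is $C=w_1W_q+w_2S$. Section 5.3 of [1] identifies the optimum through a local minimum of $C$. Section 5.4 searches upward in $k$ on the premise that $S/W_q$ increases. Section 6.7 observes numerically that $W_q$ decreases in $k$.

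These expectations are natural. Without setup times the system is an $M/M/N/K$ queue, in which both $W_q$ and $P_b$ decrease in $N$.

## 3 Related Work

Gandhi, Harchol-Balter and Adan [2] studied server farms with exponential setups and found a product form when servers and buffer are unlimited. Exact methods for finitely many servers appear in [3], [4], and for finite buffers in [5] and [1]. Le-Anh and Phung-Duc [6] recently treated batch service. These methods evaluate one parameter setting at a time.

The closest analysis to ours is that of Williams, Wang and Harchol-Balter [7]. For long deterministic setups, large load and an infinite buffer, they determine the mean wait up to constant factors. We borrow their picture of a cycle in which the number of active servers falls below the load, a backlog accumulates, and the backlog drains. Constant-factor estimates cannot decide monotonicity, and they note that the dependence of the mean wait on the parameters remains unknown for exponential setups.

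Harm from added capacity is known as the Braess paradox [8]. Cohen and Kelly [9] exhibited it in a queueing network with selfish routing, and Commey and Mai [10] report it in service function chain orchestration. Our system has one queue, identical servers and no routing. *To our knowledge, neither a paradox in the number of servers nor a sharp bound on one has been established for queues with setup times.*

## 4 Challenges and Contributions

Fix $n_0\ge1$ and $1\le k<k'$. A prime marks quantities of the system with $k'$ instances, which has $N'=n_0+k'$ servers and the same $\lambda,\mu,\alpha$ and $K\ge N'$. Define

$$
u_i=\frac{N^i}{i!\,(N'-i)},\qquad 
\beta=\frac{\sum_{i=n_0}^{N}(1-i/N)\,u_i}{\sum_{i=n_0}^{N}u_i}\in(0,1). \tag{1}
$$

- The first challenge is to make the larger system lose although its setup rate is at least as high in every common state. Theorem 1 gives parameters with $P_b\to0$, $P_b'\to\beta$, $W_q'/W_q\to2/(1-\beta)$ and $S'-S\to k'-k$. Corollary 2 draws the consequences for choosing $k$.
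- The second challenge is to bound the damage, since the example rules out a monotone coupling. Theorem 3 shows that $\beta$ cannot be exceeded when $P_b\to0$, and that $2/(1-\beta)$ cannot be exceeded when also $\alpha/\mu\to0$. The load and the buffer may otherwise vary arbitrarily.
- The third challenge is that Theorem 1 tunes the load to be close to an integer. Theorem 4 removes the tuning for large loads $R$ with $n_0\le R-\sqrt R$. For slow setups and suitable $k,k',K$, the wait almost doubles and blocking grows by a factor of order at least $R^{1/4}$.

## 5 Analysis of the Paradox

### 5.1 System model

We choose the time unit so that $\mu=1$. Table 1 lists the state variables.

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $L$ | number of jobs in the system |
| $A$ | *level*: legacy servers plus active instances |
| $B=\min(A,L)$ | number of busy servers |
| $Q=L-B$ | number of waiting jobs |

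From $(A,L)=(i,j)$, an arrival is accepted at rate $\lambda$ if $j<K$. A setup raises the level at rate $\alpha\min((j-i)^+,N-i)$. A departure occurs at rate $\min(i,j)$, and it also lowers the level if $j=i>n_0$. In stationarity,

$$
\lambda(1-P_b)=E[B],\qquad W_q=\frac{E[Q]}{\lambda(1-P_b)},\qquad S=E[(\min(L,N)-n_0)^+].
$$

Balancing the flow between $L=j-1$ and $L=j$ gives

$$
\min(j,n_0)\,P(L=j)\le\lambda P(L=j-1)\le N\,P(L=j). \tag{2}
$$

Let $\nu$ be the law of $L$ given $A=n_0$. It is the stationary law of the *base chain*, obtained by watching the system only at level $n_0$. This is an $M/M/n_0/K$ queue that also jumps from $j>n_0$ to $n_0$ at rate $r_j=\alpha\min(j-n_0,k)$. As in [1], the balance equations show that $b_j=\nu(j)/\nu(j-1)$ equals $\lambda/j$ for $j\le n_0$, and that

$$
b_K=\frac{\lambda}{n_0+r_K},\qquad b_j=\frac{\lambda}{\lambda+n_0+r_j-n_0b_{j+1}}\quad(n_0<j<K). \tag{3}
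$$

An *$(a,b)$-walk* moves up by one at rate $a$ and down by one at rate $b$. "With high probability" means with probability tending to one.

### 5.2 Two nonasymptotic lemmas

**Lemma 1.** *If $n\le N$ is an integer and $\lambda\le n-\frac12$, then $E[L]\le3N+2n^2/(N\alpha)$.*

*Proof.* Put $\gamma=n/(N\alpha)$, $Z=L+\gamma(n-A)^+$, $z_0=N+\gamma n$ and $V=((Z-z_0)^+)^2$. Let $\mathcal G$ be the generator.

If $L\le N$, then $V=0$ and $\mathcal GV\le\lambda$. If $L>N$, then $\mathcal GZ\le\lambda-n\le-\frac12$, because $A+\gamma\alpha(N-A)\ge n$. In these states the squared jumps of $Z$, weighted by their rates, sum to at most $2N+\gamma n$. Since $((x+y)^+)^2\le(x^+)^2+2x^+y+y^2$, we have in every state

$$
\mathcal GV\le-(Z-z_0)^++2N+\gamma n .
$$

Taking expectations gives $E[L]\le E[Z]\le3N+2\gamma n$. ∎

Next, let $k\ge1$ and consider a sojourn at the top level $N$. Put $y=L-N+1$, $M=K-N+1$ and $\rho=\lambda/N$. The sojourn ends at the time $\sigma$ when $y=0$. Starting from $y=h$, let $g_h(y)$ be the mean time spent at $y$, and let $\tau(h)=E_h[\sigma]$.

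**Lemma 2.** *For $1\le h,y\le M$,*

$$
g_h(y)=\frac1N\sum_{l=1}^{\min(y,h)}\rho^{\,y-l}. \tag{4}
$$

*Moreover:*

*(a) $\tau$ is increasing, and $\sum_y y\,g_h(y)\ge h\tau(h)/2$;*

*(b) $P_h(\sigma>s)\ge h/M-s/\tau(M)$ for $s\ge0$;*

*(c) for fixed $N$, $\tau(h)/h\to\infty$ when $h\to\infty$ and $\rho\to1$.*

*Proof.* Counting crossings between $y-1$ and $y$ gives $Ng_h(y)=\lambda g_h(y-1)+\mathbf 1\{y\le h\}$, with $g_h(0)=0$. This proves (4). Thus $g_h(y)$ is nondecreasing in $h$, and is increasing in $y$ on $\{1,\dots,h\}$, which gives (a). Summing (4) over $h/2\le y\le h$ gives (c).

The increments $\tau(h)-\tau(h-1)=N^{-1}\sum_{y=h}^M\rho^{y-h}$ decrease in $h$, so $\tau(h)\ge(h/M)\tau(M)$. The Markov property gives $\tau(h)\le s+P_h(\sigma>s)\tau(M)$. These two inequalities imply (b). ∎

### 5.3 The cycle under slow setups

Fix $n_0<N$, and consider a sequence of parameters with

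$$
\alpha\to0,\qquad\lambda\to R\in(n_0,N],\qquad\alpha K\to c\in[0,\infty],\qquad \frac{K}{\log(1/\alpha)}\to\infty. \tag{5}
$$

Let $n=\lceil R\rceil$. A *cycle* starts in state $(n-1,n-1)$. Its *ascent*, of length $T_\uparrow$, lasts until the level reaches $n$. Its *descent*, of length $T_\downarrow$, then lasts until $L=n-1$, when the state is again $(n-1,n-1)$. By the renewal reward theorem, stationary means are ratios of cycle means.

We now define the limiting cycle. Let $I\in\{n_0,\dots,n-1\}$ satisfy

$$
p_i:=P(I\le i)=\prod_{l=i+1}^{n-1}\frac lR .
$$

Let $\xi_i$ be exponential with rate $N-i$, with $\xi_N=\infty$, and let all these variables be independent. The process $\bar A(s)$ starts at $I$ and moves from $i$ to $i+1$ after time $\xi_i$. Put

$$
X=\sum_{i=I}^{n-1}(R-i)\xi_i,\qquad H=\min(X,c).
$$

While $\bar A<n$, let $x(s)=\min\{c,\int_0^s(R-\bar A)\}$, which rises to $H$. If $R<N$ and $c>0$, continue $x$ with slope $R-\bar A\le0$ until the time $T$ at which it reaches zero.

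**Lemma 3.** *Assume (5).*

*(a) Over an ascent, $\alpha L(s/\alpha)$ converges in distribution to $x(s)$. Jointly, $\alpha$ times the time with $B=i$ converges to $\xi_i\mathbf 1\{I\le i\}$ for $n_0\le i<n$, and to zero for $i<n_0$. The variables $\alpha T_\uparrow$ and $\alpha\max L$ have bounded moments of every order.*

*(b) If $c=0$, then with high probability $L\ge(1-o(1))K$ throughout the ascent, except on an initial interval of length $o(1/\alpha)$.*

*Proof.* Put $\delta=(R-n+1)/2>0$, and choose $t_0$ with $\log(1/\alpha)\ll t_0\ll\min(K,1/\alpha)$. Let $Y$ be a $(\lambda,n-1)$-walk from zero whose up-steps are the arrivals and whose down-steps include all departures of the ascent. Considering the last visit to $K$, if any, gives

$$
L(t)\ge\min\Big\{Y(t),\;K-\sup_{u\le t}\big(Y(u)-Y(t)\big)\Big\}.
$$

With high probability, $Y(t)\ge\delta t$ for all $t\ge t_0$. By the gambler's ruin formula and a union bound over jumps, the supremum exceeds $t_0$ before time $\alpha^{-2}$ with probability $O(\alpha^{-2}((n-1)/\lambda)^{t_0})=o(1)$. Hence, with high probability,

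$$
L(t)\ge\min(\delta t,\,K-t_0)>N\quad\text{for all }t\in[t_0,\alpha^{-2}]\text{ in the ascent}. \tag{6}
$$

This holds uniformly over initial states of level below $n$.

With high probability, no setup completes and no job is lost before $t_0$. In the absence of setups and losses, a chain started at $(i,i)$ with $n_0<i<n$ ever drops a level with probability $i/\lambda$. It makes no drop after $t_0$ if $Y(t)\ge\delta t$ from then on. Therefore $A(t_0)$ converges in distribution to $I$.

After $t_0$, as long as (6) holds, the level is a pure birth process with rates $\alpha(N-i)$. Condition on its holding times. The functional law of large numbers for Poisson processes and the continuity of reflection at $K$ then give the convergence in (a). Part (b) follows from (6), since $K/\delta=o(1/\alpha)$.

Finally, the uniformity of (6) shows that from any state the ascent ends within time $1/\alpha$ with probability bounded below. Thus $\alpha T_\uparrow$ has uniformly geometric tails. Since $L$ is at most $N$ plus the number of arrivals, the moment bounds follow. ∎

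**Lemma 4.** *Let $\alpha\to0$ and $\lambda\to R\in(n_0,N)$.*

*(a) For arbitrary $K$ and every $p\ge1$, a descent starting with $j$ jobs has $E[T_\downarrow^p]=O((j+1/\alpha)^p)$. The time from its first visit to $\{L<N\}$ until its end is tight.*

*(b) If (5) holds with $c>0$, then*

$$
\alpha E[L]\to\frac{E\int_0^Tx(s)\,ds}{E[T]},\qquad\lambda P_b\to\frac{E[X-H]}{E[T]},\qquad S\to k .
$$

*Proof.* While $L\ge N$, the level is a pure birth process with rates $\alpha(N-i)$. It reaches $\lfloor R\rfloor+1$ after at most one exponential time of rate at least $\alpha$. From then on, $L$ is dominated by a walk whose drift is negative and bounded away from zero. Hence the time to reach $\{L<N\}$ has $p$th moment $O((j+1/\alpha)^p)$.

From that set, the descent ends within one time unit with probability bounded below. If it does not, we repeat the argument with at most $N$ plus a Poisson($\lambda$) number of jobs. The number of attempts has a geometric tail, which proves the moment bound. Tightness holds because $L$ is dominated throughout the descent by a $(\lambda,n)$-walk, and $\lambda\to R\le n$.

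For (b), apply the functional law of large numbers up to the first visit to $\{L<N\}$. Almost surely $H>0$ and $x$ reaches zero with strictly negative slope, so the scaled hitting time converges. The rest of the descent is negligible by (a). Lemma 3 and (a) give uniform integrability. The three limits now follow from the renewal reward theorem, using $\lambda P_b=\lambda-E[B]$, $\int_0^T(R-\bar A)=X-H$, and $x>0$ on $(0,T)$. ∎

The next lemma is the source of the factor two. Its upper bound needs an argument because cycles with high peaks also last longer.

**Lemma 5.** *If $n_0<R<N$ and $c\in(0,\infty]$, then*

$$
\tfrac12E[H]\le\frac{E\int_0^Tx(s)\,ds}{E[T]}\le E[H].
$$

*Proof.* The path $x$ is concave and nonnegative with maximum $H$, so $\int_0^Tx\ge HT/2$. Both $H$ and $E[T\mid I,\xi_{n_0},\dots,\xi_{n-1}]$ are nondecreasing functions of the independent variables $-I,\xi_{n_0},\dots,\xi_{n-1}$. Such functions are nonnegatively correlated (Harris's inequality [11]). Thus $E[HT]\ge E[H]E[T]$, which proves the lower bound.

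For the upper bound, let $X_i$ have the law of $\sum_{l=I}^i(R-l)\xi_l$ given $I\le i$, so that $X_{n-1}$ has the law of $X$. Let $F_i(y)=P(X_i>y)$, and let $\kappa_i=-\dot F_i/F_i$ be the hazard rate. Put $\omega_i=(N-i)/(R-i)$. Then $\kappa_{n_0}\equiv\omega_{n_0}\ge(N-n_0)/R$.

For $i>n_0$, the variable $X_i$ is an exponential of rate $\omega_i$ plus an independent term, which equals $X_{i-1}$ with probability $i/R$ and zero otherwise. Hence $-\dot F_i=\omega_i(F_i-(i/R)F_{i-1})$. Dividing by $F_i$ and differentiating, we obtain

$$
\kappa_i<\omega_i,\qquad\kappa_i(0)=\frac{N-i}{R}\le\kappa_{i-1}(0),\qquad\dot\kappa_i=(\omega_i-\kappa_i)(\kappa_{i-1}-\kappa_i).
$$

Suppose that $\kappa_{i-1}$ is nondecreasing. Then $f=\kappa_{i-1}-\kappa_i$ satisfies $f(0)\ge0$ and $\dot f\ge-(\omega_i-\kappa_i)f$. So $f\ge0$, and $\kappa_i$ is nondecreasing. By induction, every $X_i$ is stochastically at most $X$, and $X$ has a nondecreasing hazard rate.

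An exponential $\xi$ satisfies $E\int_0^\xi\varphi=E[\xi]E[\varphi(\xi)]$ for $\varphi\ge0$. Therefore, for $i<n$,

$$
E\int_0^Tx\,\mathbf 1\{\bar A=i\}\,ds=\frac{p_i}{N-i}\,E[\min(X_i,c)]. \tag{7}
$$

This is at most $E[H]$ times the mean time $p_i/(N-i)$ spent at level $i$.

The monotone hazard rate gives $P(H>y+z)\le P(H>y)P(H>z)$, and so $E[(H-y)^+]\le E[H]P(H>y)$. At time $s$ into the descent, the height is $(H-D(s))^+$, where $D\ge0$ is nondecreasing and independent of $H$. The mean area of the descent is therefore at most $E[H]\int_0^\infty P(H>D(s))\,ds$. This is $E[H]$ times its mean duration. Adding the contributions completes the proof. ∎

**Remark.** The law of $I$ does not depend on $N$. Setting $\xi_i'=\xi_i(N-i)/(N'-i)$ for $i<n$ therefore couples the two systems so that

$$
H'\le H. \tag{8}
$$

Extra instances do lower the peak of the limiting cycle. The paradox comes from the share of time spent near the peak.

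### 5.4 The construction

**Theorem 1.** *Fix $n_0\ge1$ and $1\le k<k'$. For integers $m\to\infty$, take*

$$
K=m^3,\qquad\alpha=m^{-4},\qquad\lambda=N-m^{-2}. \tag{9}
$$

*Then $L/K$ converges in distribution to the uniform law on $[0,1]$, while $L'/K\to1$ in probability. Moreover,*

$$
P_b\to0,\qquad W_q\sim\frac K{2N},\qquad S\to k,
$$

$$
P_b'\to\beta,\qquad W_q'\sim\frac K{N(1-\beta)},\qquad S'\to k' .
$$

*Proof.* Both systems satisfy (5) with $R=n=N$ and $c=0$.

In the smaller system, Lemma 3 gives $E[T_\uparrow]=O(m^4)$, and the descent starts at a height $h$ with $h/K\to1$ in probability. By (4),

$$
m^{-2}g_h(y)=\big(1-\rho^{\min(y,h)}\big)\rho^{(y-h)^+}\le1 .
$$

For each $\varepsilon>0$, this tends to one uniformly on $\varepsilon K\le y\le h$, since $\rho^{\varepsilon K}\le e^{-\varepsilon m/N}$. Thus $E[T_\downarrow]\sim m^5$, the ascent is negligible, and $L/K$ is asymptotically uniform. The first three limits follow.

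In the larger system, Lemma 3 shows that the mean time with $B'=i$, for $n_0\le i<N$, is asymptotic to

$$
\frac{p_i}{\alpha(N'-i)}=\frac{N!}{\alpha N^N}\,u_i. \tag{10}
$$

Apart from a negligible initial interval, $L'/K\to1$ during the ascent.

The descent starts at level $N$, and the next setup completes at rate $\alpha(N'-N)$. In a time of order $m^4$, a $(\lambda,N)$-walk fluctuates by order $m^2=o(K)$. So with high probability $L'/K$ stays near one until that setup completes. The drift is then at most $-1$, and $L'$ falls below $N'$ in mean time $O(K)=o(1/\alpha)$.

By Lemma 4(a), the remainder of the descent is negligible and $\alpha T_\downarrow'$ is uniformly integrable. Hence (10) also holds for $i=N$ with $p_N=1$, and higher levels contribute $o(1/\alpha)$. It follows that $L'/K\to1$ and $E[B']\to\sum iu_i/\sum u_i=N(1-\beta)$. This gives the last three limits. ∎

**Corollary 2.** *Fix weights $w_1,w_2>0$ and an integer $k_{\max}>k$. For the parameters (9) and all large $m$, the value $k$ is the unique minimizer of $C$ on $\{0,\dots,k_{\max}\}$. Nevertheless, $C(k)$ is $\Omega(m)$ times the minimum over $\{0,\dots,K-n_0\}$. Also, $S/W_q$ is smaller at $k+1$ than at $k$.*

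*Proof.* We have $C(k)\sim w_1K/(2N)$. With fewer than $k$ instances, (2) gives $E[K-L]=O(1)$, so the mean wait is at least $(1-o(1))K/N$. Theorem 1 gives the same bound for $k+1,\dots,k_{\max}$.

With $m^2$ servers in total, Lemma 1 with $n=N+1$ gives $E[L]=O(m^2)$. Then $P_b\le E[L]/K\to0$ and $C=O(m^2)$.

Finally, passing from $k$ to $k'=k+1$ multiplies $S/W_q$ by a factor tending to $(1-\beta)(k+1)/(2k)<1$. ∎

### 5.5 Matching upper bounds

**Theorem 3.** *Fix $n_0\ge1$ and $1\le k<k'$. Along any sequence of parameters $(\lambda,\alpha,K)$ with $P_b\to0$,*

$$
\limsup P_b'\le\beta .
$$

*If also $\alpha\to0$, then*

$$
\limsup\frac{E[Q']}{E[Q]}\le2,\qquad\limsup\frac{W_q'}{W_q}\le\frac2{1-\beta}.
$$

*The sequence (9) attains all three bounds.*

*Proof.* Attainment is Theorem 1, and the third bound follows from the first two. Since $\lambda(1-P_b)\le N$, we may pass to a subsequence with $\lambda\to R\in[0,N]$ and $\alpha K\to c\in[0,\infty]$. By (2), $1/P_b\le\sum_{l=0}^K(N/\lambda)^l$. Hence $K\to\infty$ whenever $R>0$.

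*Step 1: the case $R\le n_0$.* By (2), $P_b'$ is at most the blocking probability of the $M/M/n_0/K$ queue, which tends to zero.

Now let $\alpha\to0$. Downward induction in (3) gives $b_j'\le b_j$ for all $j$, and hence $E_{\nu'}[Q]\le E_\nu[Q]$. It suffices to prove that $E[Q]\sim E_\nu[Q]$, by an argument valid for either system.

Flow balance in the base chain gives $\lambda\nu(n_0)\le(n_0+\alpha)E_\nu[Q]$. Using this in the stationary equation for $Q^3$, we obtain

$$
\alpha E_\nu[Q^3]\le3(\lambda-n_0)^+E_\nu[Q^2]+O(E_\nu[Q]).
$$

Put $z=E_\nu[Q^2]/E_\nu[Q]$. The Cauchy–Schwarz inequality gives $E_\nu[Q]\le z$ and $E_\nu[Q^3]\ge z^2E_\nu[Q]$. Thus $\alpha z^2\le3(\lambda-n_0)^+z+O(1)$, and so $\alpha z\to0$.

Excursions above level $n_0$ start from $Q=q\ge1$ at rate at most $k\alpha\,\nu(n_0+q)$. During one, $L-n_0$ is dominated by a $(\lambda,n_0+1)$-walk started at $q$ and stopped at zero. Its mean duration is $O(q)$ and its mean area is $O(q^2)$. Therefore

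$$
P(A>n_0)=O(\alpha E_\nu[Q])\to0,\qquad E[Q;A>n_0]=O(\alpha E_\nu[Q^2])=o(E_\nu[Q]).
$$

This settles the case. From now on, $R>n_0$.

*Step 2: consequences of $c<\infty$.* In this case $\alpha\to0$, since $K\to\infty$. Let $\Lambda$ be the mean number of jobs lost in an ascent of the smaller system, and let $\delta=(R-n+1)/2$. Counting arrivals and departures gives $\Lambda\ge\delta E[T_\uparrow]-K$.

Setup completions can be generated by thinning an independent Poisson clock of rate $N\alpha$. Conditioning on that clock being silent until time $s/\alpha$ gives $\Lambda\ge e^{-Ns}(\delta s/\alpha-K)$. With $s=(c+1)/\delta$, we get $\Lambda=\Omega(1/\alpha)$, and hence $E[T_\uparrow]=O(\Lambda)$.

Since $\Lambda/E[T_\uparrow+T_\downarrow]\le\lambda P_b\to0$, it follows that

$$
\alpha E[T_\downarrow]\to\infty. \tag{11}
$$

Lemma 4(a) now excludes $R<N$. So $R=N$ and $\alpha\tau(M)\to\infty$. By (4), $\tau(M)\le K^2\max(1,\rho)^K=e^{o(K)}$. Hence $\log(1/\alpha)=o(K)$, and (5) holds.

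*Step 3: blocking.* If $c=\infty$, Lemma 1 with $n=N'$ gives $P_b'\le E[L']/K\to0$.

If $c<\infty$, Step 2 and Lemma 3 give (10) for $n_0\le i<N$. The descent of the larger system lasts at least $\min(\sigma,\zeta)$. Here $\sigma$ is the time in Lemma 2, started from the height $h'$ at the end of the ascent, and $\zeta$ is an independent exponential of rate $\alpha(N'-N)$.

We claim that $\alpha\sigma\to\infty$ in probability. If $c>0$, this holds because $\alpha h'$ converges in distribution to $H'>0$ and the drift $\lambda-N$ vanishes. If $c=0$, it follows from Lemma 2(b), because $h'/M\to1$ and $\alpha\tau(M)\to\infty$.

Thus $\liminf\alpha E[T_\downarrow']\ge1/(N'-N)$. Since $B'\ge N$ during the descent, (10) yields $\limsup(N-E[B'])\le N\beta$. This proves the first bound.

*Step 4: queue lengths.* Let $\alpha\to0$. Then (5) holds, by Step 2 if $c<\infty$ and trivially otherwise. Put $\ell=K$ if $c=0$, and $\ell=E[H]/\alpha$ if $c>0$. Since $\ell\to\infty$ and the number of busy servers is bounded, it suffices to prove

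$$
E[L']\le(1+o(1))\,\ell,\qquad E[L]\ge(1-o(1))\,\ell/2 .
$$

The first inequality is trivial if $c=0$. Otherwise it follows from Lemmas 4 and 5 and from (8), since $R<N'$.

If $R<N$, then $c=\infty$ by Step 2, and Lemmas 4 and 5 also give the second inequality.

If $R=N$, let $h$ be the initial height of the descent in the smaller system. Lemma 3 gives $E[h]\sim\ell$ and $E[T_\uparrow]=O(1/\alpha)$. Also (11) holds, by Step 2 if $c<\infty$ and by Lemma 2(c) if $c=\infty$. Because $\tau$ is increasing, $E[h\tau(h)]\ge E[h]E[\tau(h)]$. Lemma 2(a) then gives

$$
E[L]\ge\frac{E[h\tau(h)]/2}{E[T_\uparrow]+E[\tau(h)]}\ge(1-o(1))\frac{\ell}{2}.\qquad∎
$$

**Remark.** The proof also shows that $P_b\to0$ implies $P_b'\to0$ if $\limsup\lambda<N$. For fixed $N$, the critical load in (9) is therefore necessary for a jump from zero to positive blocking.

### 5.6 Arbitrary large loads

**Theorem 4.** *Let $\lambda=R$ be a large real number and let $1\le n_0\le R-\sqrt R$. Take*

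$$
N=\lfloor R\rfloor+1,\qquad N'=\lceil R+\sqrt R\,\rceil,\qquad K=\lceil R^{1/4}/\alpha\rceil .
$$

*As $\alpha\to0$, we have $S'-S\to N'-N$, and $W_q'/W_q$, $P_b$ and $P_b'$ converge. As $R\to\infty$, uniformly in $n_0$, their limits satisfy*

$$
W_q'/W_q=2+o(1),\qquad P_b=O(R^{-3/4}),\qquad P_b'=\Theta(R^{-1/2}).
$$

*Proof.* Lemma 4(b) applies to both systems with $c=R^{1/4}$, so it remains to estimate the limiting cycles. Writing $v=R-i$, the product defining $p_i$ gives

$$
1-\frac{v^2}{2R}\le p_i\le\exp\Big(-\frac{((v-1)^+)^2}{2R}\Big).
$$

Hence $\sum_ip_i=O(\sqrt R)$, and $p_i\ge\frac12$ for $v\le\sqrt R$. Put $\Delta=\lceil R^{2/5}\rceil$.

In the larger system, the mean ascent time is $\sum_ip_i/(N'-i)=\Theta(1)$, and $E[X']=\sum_ip_i(R-i)/(N'-i)=\Theta(\sqrt R)$. The descent climbs $\Delta$ levels in mean time $O(\Delta/\sqrt R)$ and then ends within time $c/\Delta$. Its mean duration is thus $o(1)$. Since $H'\le c$, Lemma 4(b) gives $RP_b'=\Theta(\sqrt R)$.

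Call a level $i<n$ *regular* if $i\ge n_0+\Delta$ and $R-i\le R^{0.55}$. The other levels contribute $o(1)$ to the mean ascent time. Uniformly over regular $i$,

$$
P(I\le i-\Delta\mid I\le i)\ge1-\Delta(R^{0.55}+\Delta)/R\to1 .
$$

The sum $\sum_{l=i-\Delta}^i(R-l)\xi_l'$ has mean $\Omega(\Delta^2/\sqrt R)=\Omega(R^{3/10})$. Its variance is at most its mean, because each term is exponential with mean at most one. Chebyshev's inequality gives $P(X_i'\ge c)\to1$ uniformly. By (7), the time average of $x'$ is $(1-o(1))c$. Taking $i=n-1$ and using (8) also gives $P(H=c)\to1$.

In the smaller system, put $d=N-R\in(0,1]$. The mean time below level $N$ is $O(\log R)=o(c)$. At level $N$, the path falls linearly from $H$ to zero in time $H/d$. Therefore $E[T]\sim c/d$, and the time average of $x$ is $(1+o(1))c/2$. Finally, $E[X]\le\sum_ip_i=O(\sqrt R)$, so $RP_b\le E[X]/E[T]=O(R^{1/4})$. Both blocking probabilities vanish, and the ratio of mean waits tends to two. ∎

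## 6 Numerical Results

### 6.1 Size of the paradox

Table 2 evaluates (1). With one legacy server, allowing a second instance can turn an asymptotically loss-free system into one that drops a sixth of its jobs. The accepted jobs wait $2.4$ times as long, at twice the operation cost.

**Table 2: The constants of Theorems 1 and 3 for $n_0=1$**

| $k$ | $k'$ | $\beta$ | $2/(1-\beta)$ |
|---|---|---|---|
| 1 | 2 | $1/6$ | $12/5$ |
| 1 | $\to\infty$ | $1/4$ | $8/3$ |
| 2 | 3 | $17/93$ | $93/38$ |
| 2 | $\to\infty$ | $7/24$ | $48/17$ |

### 6.2 A finite example

The paradox in blocking already occurs at the default rates $\mu=1$ and $\alpha=0.005$ of [1].

**Proposition 5.** *At these rates, let $n_0=1$, $\lambda=2$ and $K=100$. Then $P_b<0.047$ for $k=1$, and $P_b>0.048$ for $k=2$.*

*Proof.* Let $k=1$. The stationary equation for $(K-L)^2$ reads $E[(K-L)(2-B)]=2(1-P_b)$. Here $2-B=\mathbf 1\{A=1\}+\mathbf 1\{L=0\}$ has mean $2P_b$. Hence $P_b\le1/(1+E_\nu[K-L])$.

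The base chain is dominated by an $M/M/1$ queue that is reset to one job at rate $\alpha$. At time $t$ after a reset, that queue has mean at most $t+1.5$, because its total mean idle time is $\frac12$. For an exponential $\zeta$ of mean $200$, we get

$$
E_\nu[K-L]\ge E[(98.5-\zeta)^+]=98.5-200(1-e^{-0.4925})>20.7 .
$$

So $P_b<0.047$.

Let $k=2$, and write $\pi_i=P(A=i)$ and $\pi_{i,j}=P(A=i,L=j)$. The base chain dominates an $M/M/1/K$ queue that is emptied at rate $0.01$. In a period of length $t$, that queue loses at least $(t-100)^+$ jobs on average. Thus $2\nu(K)\ge e^{-1}$ and $P_b\ge0.183\,\pi_1$. Also, $b_1=2$ and (3) gives $b_j\ge0.99$ for all $j$, so $\nu(0)\le0.008$.

Let $\phi=2\pi_{2,2}\le2\alpha\pi_1$ be the flow from level 1 to level 2. The set $\{A=2,L\ge3\}$ is entered at rate at most $\phi$ by setups, and at rate $\phi$ by arrivals. An entry by arrival ends in a setup completion with probability at most $1-z$. Here $z$ is the Laplace transform at $\alpha$ of the time a $(2,2)$-walk needs to fall by one. It satisfies $2(1-z)^2=\alpha z$, so $1-z\le0.05$. Hence $\alpha(\pi_2-\pi_{2,2})\le1.05\phi$, which gives $\pi_2\le2.105\pi_1$.

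Finally, $E[B]=2(1-P_b)$ gives $\pi_3=\pi_1+\pi_{1,0}-2P_b$. Adding the three levels, $1\le4.113\pi_1-2P_b\le20.5P_b$. So $P_b>0.048$. ∎

## 7 Conclusions

Under DASA with slow setups and a finite buffer, allowing more instances can raise cost, delay and loss together. For each fixed pair of limits $1\le k<k'$, and designs whose blocking probability vanishes, we determined the exact worst case for loss and, in the slow-setup limit, for delay. The recursion of [1] is unaffected by these results. The search for $k$, however, cannot in general stop at a local minimum, even after checking any fixed number of further values.

Two questions remain open. We have not proved the delay bound when $\alpha/\mu$ stays away from zero, and our upper bounds do not cover smaller systems that already lose a positive fraction of their jobs.
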